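\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\lin}{\gamma_{\rm lin}}
\DeclareMathOperator{\aconv}{aconv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Variation-Constrained Deep Neural Networks\\ Converge at the Rate of Linear Regression,\\ Above a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two rates of mean squared error are known for smooth feedforward networks of arbitrary width in which every neuron has weights of bounded $\ell_1$ norm. One is $n^{-1+\delta}$, with a constant exponential in the input dimension. The other is $n^{-1/2}$, with almost no dependence on the dimension. We show that the rate is governed by the difficulty of linear regression on the same inputs. Take any input set, of finite or infinite dimension, on which $\ell_1$-constrained linear regression has minimax risk $O(n^{-\gamma})$ with $\gamma>2/3$. Then least squares over networks with an analytic activation, of any fixed depth and any width, has risk $O(n^{-\gamma+\delta})$ for every $\delta>0$. The constant does not involve the dimension, and the two models have the same minimax exponent. The threshold $2/3$ is sharp: on some input set, linear regression has rate $n^{-2/3+o(1)}$, while one hidden layer of logistic neurons already has rate $n^{-1/2+o(1)}$. For activations of Gevrey order $g$, the exact threshold is $\max\{2/3,\,1-1/(2g)\}$.
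\end{abstract}

\section{Introduction}\label{sec_intro}

Consider a sample $(x_1,y_1),\ldots,(x_n,y_n)$ from the regression model
$$
y_i=f_*(x_i)+\varepsilon_i ,
$$
with inputs in a set $\X\subset[-1,1]^d$. The dimension $d$ may be very large or infinite. An estimator is judged by its mean squared error at a new input, and all rates in this paper refer to that squared risk. One may model $f_*$ as a linear function or as a deep network, with the same kind of $\ell_1$ constraint on the weights. We study the following question.

\textit{On the same inputs, must a deep network converge more slowly than a linear model?}

\subsection{Background of variation-constrained networks}

Bounds on the weights of a network control its risk regardless of its width \cite{bartlett,neyshabur,golowich,barronklusowski,nakhleh}. These results give the rate $n^{-1/2}$, up to logarithmic factors, and they depend only mildly on $d$. For unrestricted inputs of very high dimension, the exponent $1/2$ cannot be improved \cite{klusowski}.

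Li and Ding \cite{liding} found that smooth activations allow a much faster rate. For $L$ layers and a bound $V$ on the $\ell_1$ norm of each neuron's weights, their risk bound is of order $V^{2+\delta+(L-1)d}\,n^{-1+2\delta}$. They concluded that deep networks can be nearly as efficient as parametric models. Their proof embeds the networks in a class of smooth functions of $d$ variables, so the bound is uninformative once $d$ exceeds a multiple of $\log n$. The two kinds of result leave open the rate for inputs that have many coordinates but some structure.

\subsection{Related results on entropy and nonlinear maps}

A layer applies the activation to a class of functions and then takes a convex hull. General entropy bounds cannot follow this operation. A set with entropy $\epsilon^{-p}$, for any small $p>0$, can have a convex hull with entropy $\epsilon^{-2}$ up to logarithms \cite{ckp}. This corresponds to the rate $n^{-1/2}$.

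The closest positive results concern holomorphic maps between Banach spaces. Cohen and DeVore \cite{cohendevore} showed that such maps preserve polynomial decay of Kolmogorov widths, with a loss of about one in the exponent. Y.~Li and Zhang \cite{lizhang} recently obtained a nearly optimal version. Entropy numbers of holomorphic maps and of their Taylor polynomials are compared in \cite{carando}. The width theorems assume and conclude uniform approximation by linear subspaces. Such widths do not determine the regression rate. For the rate itself, we will see that preservation can fail even for the logistic function.

\subsection{Main contributions}

Let $\lin$ be the minimax exponent of $\ell_1$-constrained linear regression on $\X$. For analytic activations we prove the following.

First, if $\lin>2/3$, then variation-constrained networks of every fixed depth have minimax exponent exactly $\lin$, and least squares attains it. Nothing else is assumed about $\X$. The near-parametric rate of \cite{liding} corresponds to the case $\lin=1$.

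Second, for each $\gamma\in(1/2,2/3]$ there is an input set with $\lin=\gamma$ on which logistic networks have exponent $1/2$. So the worst possible network exponent, as a function of $\lin$, jumps at $2/3$.

Third, we find how much smoothness is needed. For activations of Gevrey order $g$, the exact threshold is $\max\{2/3,1-1/(2g)\}$. In particular, bounded derivatives of all orders, as assumed in \cite{liding}, do not suffice for any $\lin\in(1/2,1)$.

The main tool is a factorization of an arbitrary symmetric convex class that can be learned faster than $n^{-2/3}$. Such a class passes through a diagonal operator on Euclidean space with polynomially decaying entries. This structure survives both tensor powers and convex hulls.

Several ideas in the proofs come from earlier work. The factorization uses an extremal argument in the style of Lewis \cite{lewis} and Pisier's method for bounding the first Hermite projection \cite{pisier}. Its endpoint case, with no decay and with logarithmic losses, corresponds to the factorization norm that Dadush, Nikolov, Talwar and Tomczak-Jaegermann \cite{dntt} used for vector balancing. Covering the leading coordinates and then expanding locally is an idea from \cite{cohendevore}. Measuring a convex class by the cubes it contains follows \cite{ms}. The counterexample uses a tail bound of the type proved by Lata{\l}a \cite{latala}, which we derive by iterating a matrix inequality, as in \cite{hp}.

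Section~\ref{sec_form} sets up the problem. Section~\ref{sec_main} gives the result above the threshold, and Section~\ref{sec_below} treats the range below it. Section~\ref{sec_conc} concludes, and the appendices contain the remaining proofs.

\section{Problem Formulation}\label{sec_form}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $\lambda_k(B)$ for the $k$th largest singular value of a matrix $B$. The $L_2(\mu)$ norm is $\|\cdot\|_\mu$, and $N(\epsilon,\cH,\mu)$ is the covering number of $\cH$ in that norm. The symmetric convex hull is denoted by $\aconv$. The letter $\xi$ denotes a standard Gaussian vector, and
$$\W(T)=\E\sup_{v\in T}|\langle \xi,v\rangle|$$
is the Gaussian width of a set $T$. The positive constants $c$ and $C$ may change from line to line.

\subsection{Data generating process}

Let $d\in\mathbb N\cup\{\infty\}$ and let $\X\subset[-1,1]^d$ be a nonempty Borel set. The inputs are IID from an arbitrary distribution $\mu$ on $\X$. The noises are IID standard Gaussian and independent of the inputs.

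\subsection{Variation-constrained networks}

For $V>0$, define
\begin{align*}
\F_1(V)&=\{x\mapsto w_0+w^\top x:\ |w_0|+\|w\|_1\le V\},\\
\F_{l+1}(V)&=V\cdot\aconv\bigl(\{1\}\cup\{\sigma\circ f: f\in\F_l(V)\}\bigr).
\end{align*}
Thus $\F_1(V)$ is the linear model. The class $\F_L(V)$ consists of the networks with $L-1$ hidden layers, of arbitrary widths, in which the weights and bias of each neuron have $\ell_1$ norm at most $V$. It is the class of \cite{liding}, with the biases written explicitly.

\subsection{Activation function}

\begin{assumption}\label{ass_act}
The function $\sigma$ is infinitely differentiable, $\sigma'(0)\ne0$, and $\sigma$ has Gevrey order $g\ge1$. That is, for each $B>0$ there is $C_B$ such that $|\sigma^{(k)}(z)|\le C_B^{k+1}(k!)^g$ for all $|z|\le B$ and $k\ge0$.
\end{assumption}

Order $g=1$ means real analytic. It covers the logistic function, tanh, softplus, GELU and SiLU. We set
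$$
\gamma_g=\max\Bigl\{\frac23,\ 1-\frac1{2g}\Bigr\}.
$$

\subsection{Training and evaluation}

A least squares estimator over $\F$ is any measurable choice of $\hat f_n\in\F$ whose empirical risk $n^{-1}\sum_i(\hat f_n(x_i)-y_i)^2$ is within $1/n$ of the infimum over $\F$. Our classes have countable subsets that are dense in the uniform norm, so such a choice exists. The minimax risk and its exponent are
$$
\M_n(\F)=\sup_\mu\,\inf_{\hat f}\,\sup_{f_*\in\F}\E\|\hat f-f_*\|_\mu^2,\qquad
\gamma(\F)=\sup\{\gamma\le1:\M_n(\F)=O(n^{-\gamma})\}.
$$
We write $\lin=\gamma(\F_1(1))$, which depends only on $\X$. Our lower bounds allow the estimator to know $\mu$. Our upper bounds use least squares, which does not need $\mu$.

\section{Main Result}\label{sec_main}

\begin{theorem}\label{thm_main}
Let Assumption~\ref{ass_act} hold and let $\gamma_g<\gamma\le1$. Suppose that linear regression on $\X$ satisfies
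$$\M_n(\F_1(1))\le An^{-\gamma}\quad\text{for all }n\ge1 .$$
Let $L\ge2$, $V>0$ and $\delta>0$. Then for every $\mu$ on $\X$ and every $f_*\in\F_L(V)$, least squares over $\F_L(V)$ satisfies
$$
\E\|\hat f_n-f_*\|_\mu^2\le C\,n^{-\gamma+\delta}\quad\text{for all }n\ge1 .
$$
The constant $C$ depends only on $A,\gamma,\delta,L,V$ and $\sigma$.
\end{theorem}

\begin{remark}[Rate as a function of the input set]\label{rem_ex}
To find the rate of a deep network, it is enough to study a linear model. For $a>0$, consider the ellipsoid and the box
$$
\mathcal E_a=\Bigl\{x:\sum_{i\ge1}i^{2a}x_i^2\le1\Bigr\},\qquad
\mathcal B_a=\{x:|x_i|\le c_i\text{ for all }i\ge1\},
$$
where $c_i=\min\{1,i^{-a}\log(ei)\}$. Lemma~\ref{lem_ex} computes their linear rates. Together with Proposition~\ref{prop_lower} below, the theorem then gives, for an analytic activation and all $L$ and $V$,
$$
\M_n(\F_L(V))=
\begin{cases}
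n^{-\frac{2a+2}{2a+3}+o(1)}&\text{on }\mathcal E_a,\ a>0,\\[1mm]
n^{-\frac{2a+1}{2a+2}+o(1)}&\text{on }\mathcal B_a,\ a>1/2 .
\end{cases}
$$
On these sets, Rademacher bounds give $n^{-1/2}$, and the bound of \cite{liding} does not apply.
\end{remark}

\begin{remark}[Other first layers]
The proof uses only that $\F_1(V)$ is bounded, symmetric and convex. So the first-layer weights may be constrained in any other norm, or the first layer may be a ball of a kernel space. The hypothesis then refers to the minimax risk of that class.
\end{remark}

\begin{remark}[Scope]
The hypothesis concerns the least favorable distribution on $\X$, and not one particular distribution. The theorem identifies exponents. The constant from our proof grows very quickly with $A$, $L$, $V$ and $1/\delta$. We make no claim about the cost of computing $\hat f_n$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
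For a bounded symmetric convex class $\cH$ of functions on $\X$, define the \emph{shattering numbers}
$$
b_j(\cH)=\sup\bigl\{\epsilon\ge0:\ [-\epsilon,\epsilon]^j\subset\{(h(x_i))_{i\le j}:h\in\cH\}\text{ for some }x_1,\ldots,x_j\in\X\bigr\}.
$$
They are nonincreasing in $j$, and $b_1(\cH)=\sup_{h,x}|h(x)|$. They do not change if the set of value vectors is replaced by its closure. The proof has three ingredients.

\begin{itemize}
\item First, the shattering numbers determine the rate.

\begin{lemma}[Proved in Appendix~\ref{app_risk}]\label{lem_risk}
Let $\cH$ be symmetric, convex and bounded by $B$. Let $s>0$ and $\gamma=2s/(2s+1)$.

(a) For all $j$ and $n$, $\M_n(\cH)\ge c\min\{b_j(\cH)^2,j/n\}$. Hence, if $\M_n(\cH)\le An^{-\gamma}$ for all $n$, then $b_j(\cH)\le Cj^{-s}$ for all $j$.

(b) If $b_j(\cH)\le Aj^{-s}$ for all $j$ and $0<s'<s$, then $\sup_\mu\log N(\epsilon,\cH,\mu)\le C\epsilon^{-1/s'}$ for all $\epsilon$.

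(c) If $s>1/2$ and $\sup_\mu\log N(\epsilon,\cH,\mu)\le A\epsilon^{-1/s}$ for all $\epsilon$, then least squares over $\cH$ has risk at most $Cn^{-\gamma}$ for every $\mu$ and $f_*\in\cH$.

Here $c$ is absolute, and $C$ depends only on $A,B,s,s'$.
\end{lemma}

\item Second, a class whose shattering numbers decay with an exponent above one has a Euclidean factorization.

\begin{lemma}[Proved in Appendix~\ref{app_fact}]\label{lem_fact}
Let $\cH$ be symmetric and convex with $b_j(\cH)\le Aj^{-s}$ for all $j$, and let $1<s_0<s$. For any points $x_1,\ldots,x_j$, there are an integer $m$ and vectors $u_i,v_h\in\R^m$ such that
$$
h(x_i)=C_0\langle u_i,\Lambda v_h\rangle\quad(h\in\cH,\ i\le j),\qquad \Lambda=\diag(l^{1-s_0})_{l\le m},
$$
with $\|u_i\|\le1$ and $\W(\{v_h:h\in\cH\})\le1$. The constant $C_0$ depends only on $A,s,s_0$.
\end{lemma}

\item Third, the factorization implies that one more layer preserves the exponent.

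\begin{lemma}[Proved in Appendix~\ref{app_layer}]\label{lem_layer}
Let Assumption~\ref{ass_act} hold and let $s>\max\{1,g-1/2\}$. Let $\cH$ be symmetric and convex with $b_j(\cH)\le Aj^{-s}$ for all $j$. Then for every $s'<s$ and all $j$,
$$
b_j\bigl(\aconv(\{1\}\cup\sigma\circ\cH)\bigr)\le Cj^{-s'},
$$
where $C$ depends only on $A,s,s',\sigma$.
\end{lemma}
\end{itemize}

By decreasing $\gamma$ and $\delta$ slightly, we may assume $\gamma<1$. Put $s=\gamma/(2-2\gamma)$. The condition $\gamma>\gamma_g$ is exactly $s>\max\{1,g-1/2\}$. Since $\F_1(V)=V\F_1(1)$, Lemma~\ref{lem_risk}(a) gives $b_j(\F_1(V))\le Cj^{-s}$.

We apply Lemma~\ref{lem_layer} a total of $L-1$ times, each time with an arbitrarily small loss in the exponent. This gives $b_j(\F_L(V))\le Cj^{-s'}$ for any $s'<s$. Parts (b) and (c) of Lemma~\ref{lem_risk} then give the risk bound.
\end{proof}

The exponent in Theorem~\ref{thm_main} is optimal on every input set, because a layer can nearly reproduce its input.

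\begin{proposition}[Minimax lower bound]\label{prop_lower}
Let Assumption~\ref{ass_act} hold. For all $l\ge1$, $V>0$ and $\eta>0$, there is $c>0$ such that
\begin{equation}\label{eq_rich}
b_j(\F_{l+1}(V))\ge c\,b_j(\F_l(V))^{1+\eta}\quad\text{for all }j .
\end{equation}
Consequently, if $\lin>\gamma_g$, then $\gamma(\F_L(V))=\lin$ for all $L\ge2$ and $V>0$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app_lower}.
\end{proof}

\section{Result below the Threshold and the Role of Smoothness}\label{sec_below}

At and below $\gamma_g$, a single hidden layer can remove the whole advantage of the input set over the rate $n^{-1/2}$.

\begin{theorem}\label{thm_sharp}
In each of the two cases below, there is a set $\X\subset[-1,1]^\infty$ on which
$$
\M_n(\F_1(1))=n^{-\gamma+o(1)},\qquad
\M_n(\F_L(V))=n^{-1/2+o(1)}\quad\text{for all }L\ge2,\ V\ge1 .
$$

(a) The activation is $\sigma(z)=1/(1+e^{-z})$, and $\gamma$ is any number in $(1/2,2/3]$.

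(b) Given $g>1$, the activation is a certain function satisfying Assumption~\ref{ass_act} with order $g$, and $\gamma$ is any number in $(1/2,1-1/(2g)]$. This activation is nondecreasing, has limits $0$ and $1$, and has bounded derivatives of all orders.
\end{theorem}

\begin{proof}
See Appendix~\ref{app_sharp}.
\end{proof}

\begin{remark}[The exact threshold]
Fix $g\ge1$ and $\gamma\in(1/2,1]$. Consider the statement that networks have exponent $\gamma$ on every set with $\lin=\gamma$, for every activation satisfying Assumption~\ref{ass_act} with order $g$. By Proposition~\ref{prop_lower} and Theorem~\ref{thm_sharp}, \textit{this statement holds if and only if $\gamma>\gamma_g$}.

For each $n$, the lower bound uses finitely many coordinates. So the failure also rules out constants that are uniform over finite $d$.
\end{remark}

\begin{remark}[Why $2/3$]
Here is an informal explanation. The rate $n^{-2/3}$ corresponds to $s=1$, where the factors $l^{1-s}$ in Lemma~\ref{lem_fact} stop decaying. A Taylor term of degree $K$ multiplies $K$ such factors. It has many fewer degrees of freedom than the full tensor power, because the order of the factors is irrelevant. Small factors therefore make the terms of high degree negligible, while large factors can make them dominant. The set in part (a) is built to have the second behavior.
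\end{remark}

\section{Conclusion}\label{sec_conc}

For smooth variation-constrained networks, depth and width do not change the minimax exponent whenever linear regression on the same inputs is fast enough, and we found exactly how fast it must be. Three questions remain. One is the true size of the factor $n^{\delta}$ and of the constant, in terms of $L$ and $V$. Another is to characterize the input sets below the threshold on which the two exponents still agree. A third is whether a training algorithm with implicit regularization attains these rates.

\appendices

\section{Proof of Technical Lemmas}

We use the auxiliary results of Appendix~\ref{app_aux}.

\subsection{Proof of Lemma~\ref{lem_risk}}\label{app_risk}

(a) Suppose $b_j>0$, and let $\epsilon=\frac12\min\{b_j,\sqrt{j/n}\}$. Take $\mu$ uniform on $j$ points where $\cH$ realizes all of $\{\pm\epsilon\}^j$. Two such functions that differ at one point give samples with Kullback--Leibler divergence $2n\epsilon^2/j\le1/2$. Assouad's lemma \cite[Theorem 2.12]{tsybakov} shows that any estimator mistakes a constant fraction of the signs on average. Hence $\M_n\ge c\epsilon^2$.

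For the second claim, let $c$ be the constant in the first claim and take $n=\lfloor(cj/(2A))^{1/(1-\gamma)}\rfloor$. If $n\ge1$, then $An^{-\gamma}<cj/n$, so $cb_j^2\le An^{-\gamma}\le Cj^{-2s}$. If $n=0$, then $j$ is bounded and we use $b_j\le B$.

(b) Say that $j$ points are $t$-shattered if there are levels $r_i$ such that, for each $\zeta\in\{\pm1\}^j$, some $h_\zeta\in\cH$ satisfies $\zeta_i(h_\zeta(x_i)-r_i)\ge t$ for all $i$. Let ${\rm fat}(t)$ be the largest such $j$. Mendelson and Vershynin \cite[Theorem 1]{mv} proved that, for every $\mu$ and $0<\epsilon<B$,
$$\log N(\epsilon,\cH,\mu)\le C\,{\rm fat}(c\epsilon)\log(2B/\epsilon).$$
The functions $(h_\zeta-h_{-\zeta})/2$ belong to $\cH$, so $b_j\ge t$ by Lemma~\ref{lem_cube}(a). Thus ${\rm fat}(t)\le(A/t)^{1/s}$, which proves the claim.

(c) This is the classical rate for least squares. Let $\|\cdot\|_n$ be the empirical norm. By convexity, $\hat f_n$ is within $n^{-1/2}$, in this norm, of the exact projection of the responses onto the closed set of value vectors. The entropy integral up to radius $t$ is at most $Ct^{1-1/(2s)}$. So \cite[Theorem 9.1]{vdg}, applied conditionally on the inputs, gives $\E\|\hat f_n-f_*\|_n^2\le Cn^{-\gamma}$.

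Next, let $\mu_{2n}$ be the empirical measure of $2n$ inputs. By \cite[Theorem 11.2]{gkkw},
\begin{equation}\label{eq_gkkw}
\mathbb P\bigl(\exists h\in\cH:\|h-f_*\|_\mu>2\|h-f_*\|_n+t\bigr)\le3\,\E N(ct,\cH,\mu_{2n})\,e^{-cnt^2/B^2}.
\end{equation}
For $t\ge Cn^{-\gamma/2}$, the right side is at most $3e^{-cnt^2/(2B^2)}$. Integrating in $t$ finishes the proof.

\subsection{Proof of Lemma~\ref{lem_fact}}\label{app_fact}

The closure of the set of value vectors $(h(x_i))_{i\le j}$ is a symmetric convex body in its span. Let $m$ be the dimension of that span. We may assume $m\ge1$. After choosing a basis, we can write $h(x_i)=\langle a_i,\theta_h\rangle$. Here $a_1,\ldots,a_j$ span $\R^m$, and the closure $\Theta$ of $\{\theta_h\}$ is a symmetric convex body in $\R^m$.

For a probability vector $\mu$ on the $j$ points, put $\Sigma_\mu=\sum_i\mu_ia_ia_i^\top$. Let $\mathcal Y$ be the closure of
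$$\{\E[F(\xi)\xi^\top]:\ F:\R^m\to\Theta\text{ measurable}\}.$$
This set of $m\times m$ matrices is compact, convex and symmetric. The choices $F(\xi)=\theta\,{\rm sign}\langle z,\xi\rangle$ show that it spans all matrices, so it contains a neighborhood of zero. Put
$$
r=\frac1{s_0+1/2}<\frac23,\qquad \Phi(\mu,Y)=\tr\bigl[(Y^\top\Sigma_\mu Y)^{r/2}\bigr].
$$
We will bound $\Phi$ and read off the factorization from a maximizer.

\emph{Step 1: $\Phi$ is bounded by a constant depending only on $A,s,s_0$.}
Fix $s_1\in(s_0,s)$, a vector $\mu$, a matrix $Y=\E[F(\xi)\xi^\top]$, and $k\le m$. Put $Z=\Sigma_\mu^{1/2}Y$. The set $\Sigma_\mu^{1/2}\Theta$ lies in the ball of radius $A$. By Lemma~\ref{lem_risk}(b), it is covered by at most $e^k$ balls of radius $Ck^{-s_1}$.

Let $F=\sum_{i\ge0}F_i$ be the Hermite decomposition by degree, so that $F_1(\xi)=Y\xi$. For $|t|\le1$ and an independent copy $\xi'$ of $\xi$, the function
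$$P_tF(\xi)=\E_{\xi'}F\bigl(t\xi+\sqrt{1-t^2}\,\xi'\bigr)=\sum_it^iF_i(\xi)$$
takes values in $\Theta$. Let $\ell=\lceil s\log_2(2k)\rceil$, take $\nu$ from Lemma~\ref{lem_coef}(a), and set $G=\int P_tF\,d\nu(t)$. Then $G$ takes values in $2\ell\Theta$. Also, $G-F_1$ is a combination of the $F_i$ with $i>\ell$, with coefficients at most $\ell2^{-\ell}$ in absolute value. By orthogonality,
$$\E\|\Sigma_\mu^{1/2}G(\xi)-Z\xi\|^2\le(\ell2^{-\ell}A)^2 .$$
So, with probability at least $3/4$, the vector $Z\xi$ lies in a fixed union of at most $e^k$ balls of radius $R=C\ell k^{-s_1}$.

Suppose $\lambda_k(Z)>0$, and project onto the first $k$ left singular vectors of $Z$. The projection of $Z\xi$ has density at most $(2\pi)^{-k/2}\lambda_k(Z)^{-k}$. A ball of radius $R$ in $\R^k$ has volume at most $(2\pi e/k)^{k/2}R^k$. Hence
$$\frac34\le\Bigl(\frac{e^{3/2}R}{\sqrt k\,\lambda_k(Z)}\Bigr)^k,\qquad\text{so}\qquad\lambda_k(Z)\le C\log(2k)\,k^{-s_1-1/2}.$$
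Since $r(s_1+1/2)>1$, we get $\Phi(\mu,Y)=\sum_k\lambda_k(Z)^r\le C$. By continuity, this holds on all of $\mathcal Y$.

\emph{Step 2: a maximizer is nonsingular.}
Let $(\mu,Y)$ maximize $\Phi$, with value $\Phi_*$. Let $\mu_0$ be the uniform vector. Choose $c>0$ such that $\Sigma_{\mu_0}\succeq cI$ and $cO\in\mathcal Y$ for every orthogonal matrix $O$. This $c$ may depend on the points, and it is used only in this step.

Write $Y=PO$ with $P\succeq0$ and $O$ orthogonal. For $0<t<1$, put
$$\mu_t=(1-t)\mu+t\mu_0,\qquad Y_t=(1-t)Y+tcO\in\mathcal Y .$$
Then $Y_tY_t^\top=((1-t)P+tcI)^2$ dominates both $(1-t)^2YY^\top$ and $(tc)^2I$. Likewise, $\Sigma_{\mu_t}$ dominates both $(1-t)\Sigma_\mu$ and $tcI$.

The matrices $Y^\top\Sigma Y$ and $\Sigma^{1/2}YY^\top\Sigma^{1/2}$ have the same eigenvalues. These eigenvalues are therefore monotone in $\Sigma$ and in $YY^\top$. So each eigenvalue at $(\mu_t,Y_t)$ is at least $(1-t)^3$ times the corresponding one at $(\mu,Y)$, and is also at least $(tc)^3$. If $Y^\top\Sigma_\mu Y$ were singular, we would obtain
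$$\Phi(\mu_t,Y_t)\ge(1-t)^{3r/2}\Phi_*+(tc)^{3r/2}.$$
Because $3r/2<1$, this exceeds $\Phi_*$ for small $t$, a contradiction. Thus $M=(Y^\top\Sigma_\mu Y)^{1/2}$ and $Y$ are invertible, and $\Phi$ is differentiable at $(\mu,Y)$.

\emph{Step 3: first-order conditions.}
The derivative of $X\mapsto\tr X^{r/2}$ at $M^2$, in the direction $H$, is $\frac r2\tr(M^{r-2}H)$. Moving $\mu$ toward the point mass at $i$ gives
\begin{equation}\label{eq_u}
\|M^{r/2-1}Y^\top a_i\|^2\le\Phi_* .
\end{equation}
Moving $Y$ toward $Y'\in\mathcal Y$ gives $\tr(M^{r-2}Y^\top\Sigma_\mu Y')\le\Phi_*$. Since $Y^\top\Sigma_\mu=M^2Y^{-1}$, this says that $\E\langle M^rY^{-1}F'(\xi),\xi\rangle\le\Phi_*$ for every measurable $F'$ with values in $\Theta$. Choosing $F'(\xi)$ to maximize the inner product, we get
\begin{equation}\label{eq_v}
\W(M^rY^{-1}\Theta)\le\Phi_* .
\end{equation}
Finally,
$$h(x_i)=\bigl\langle M^{r/2-1}Y^\top a_i,\ M^{1-3r/2}\,M^rY^{-1}\theta_h\bigr\rangle .$$
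From $\tr M^r=\Phi_*$ we have $\lambda_l(M^{1-3r/2})\le(\Phi_*/l)^{1/r-3/2}=(\Phi_*/l)^{s_0-1}$. So, in an eigenbasis of $M$, we can write $M^{1-3r/2}=\Phi_*^{s_0-1}D\Lambda$ with a diagonal contraction $D$. By (\ref{eq_u}) and (\ref{eq_v}), the lemma holds with constant $\Phi_*^{s_0+1/2}$ and
$$u_i=\Phi_*^{-1/2}DM^{r/2-1}Y^\top a_i,\qquad v_h=\Phi_*^{-1}M^rY^{-1}\theta_h .$$
By shrinking the $u_i$, we may replace this constant by its upper bound from Step 1.

\subsection{Proof of Lemma~\ref{lem_layer}}\label{app_layer}

Choose $s_1$ and $s_0$ with $\max\{s',1,g-1/2\}<s_1<s_0<s$. The new class is uniformly bounded, so it suffices to treat large $j$. All $o(1)$ terms below are uniform over $\cH$ and over the points.

Fix $x_1,\ldots,x_j$, apply Lemma~\ref{lem_fact}, and let $T=\{v_h:h\in\cH\}$. Since $\W(T)\le1$, the set $T$ lies in the ball of radius $2$. Choose $\kappa$ with $(g-1)/(s_0-1/2)<\kappa<1$, and set
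$$K=\lceil s\log_2j\rceil,\qquad J=\lceil K^\kappa\rceil,\qquad\rho=8C_0J^{1/2-s_0}.$$
Then $J\log J=o(\log j)$ and $\rho K^{g-1}\to0$. By adding zero coordinates, we may assume $m\ge J$. Let $\Pi$ be the projection onto the first $J$ coordinates.

\emph{Step 1: localization.}
Partition $T$ into cells so that any $v,v'$ in the same cell satisfy
$$\|v-v'\|\le J^{-1/2},\qquad\|\Pi(v-v')\|\le J^{1/2-s_0}.$$
By Lemma~\ref{lem_width}(b) and a volume bound in $\R^J$, this needs $P\le e^{CJ\log(2J)}=j^{o(1)}$ cells.

Fix a cell and an element $v_{h_0}$ of it. For $v_h$ in the cell, define
$$
z_h=\frac{\sqrt J}4\diag\bigl(\max\{1,(J/l)^{s_0-1}\}\bigr)(v_h-v_{h_0}),\qquad
\Gamma=\frac12\diag\bigl(\min\{1,(J/l)^{s_0-1}\}\bigr).
$$
Then
$$h(x_i)=h_0(x_i)+\rho\langle u_i,\Gamma z_h\rangle .$$
Both $\Pi z_h$ and $(I-\Pi)z_h$ have norm at most $1/4$. So the set $\mathcal Z$ of these vectors $z_h$ lies in the ball of radius $1/2$. Treating the two parts separately also gives $\W(\mathcal Z)\le\sqrt J/4+\sqrt J/2\le\sqrt J$.

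\emph{Step 2: Taylor expansion.}
Let $C_1$ be the constant of Assumption~\ref{ass_act} on $[-A,A]$. For large $j$, all $k\le K$ and all $|t|\le A$,
$$\frac{|\sigma^{(k)}(t)|\rho^k}{k!}\le C_1(C_1K^{g-1}\rho)^k\le C_12^{-k}.$$
Expanding around $h_0(x_i)$, we get
\begin{equation}\label{eq_taylor}
\sigma(h(x_i))=\sum_{k<K}c_{ik}\langle u_i^{\otimes k},\Gamma^{\otimes k}z_h^{\otimes k}\rangle+R_i(h).
\end{equation}
Here $|c_{ik}|\le C_12^{-k}$ and $|R_i(h)|\le C_1j^{-s}$. The coefficients $c_{ik}$ are the same throughout the cell.

Let $\mathbb H$ be the orthogonal sum of the spaces of symmetric tensors over $\R^m$ of orders $0,\ldots,K-1$. Put $\Psi(z)=(z^{\otimes k})_{k<K}\in\mathbb H$, and let $\widehat\Gamma=\bigoplus_k\Gamma^{\otimes k}$ act on $\mathbb H$. Let $U:\mathbb H\to\R^j$ have rows $(c_{ik}u_i^{\otimes k})_{k<K}$. The sum in (\ref{eq_taylor}) is the $i$th entry of $U\widehat\Gamma\Psi(z_h)$. We bound the three factors in turn.

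On the ball of radius $1/2$, the map $\Psi$ has norm at most $2$ and Lipschitz constant at most $\sum_kk2^{1-k}=4$. By Lemma~\ref{lem_width}(a), $\W(\Psi(\mathcal Z))\le10\sqrt J$.

The rows of $U$ have norm at most $2C_1$. Hence $\lambda_{p+1}(U)\le2C_1\sqrt{j/p}$ for each $p\ge1$.

Because the tensors are symmetric, the eigenvalues of $\widehat\Gamma$ are the products $\prod_l\Gamma_{ll}^{\alpha_l}$, with each multi-index $\alpha$ occurring at most once. Let $q=1/(s_1-1)$. Since $q(s_0-1)>1$, we have $\sum_l\Gamma_{ll}^q\le CJ$. As $\Gamma_{ll}\le1/2$, it follows that
$$\tr\widehat\Gamma^q\le\prod_l(1-\Gamma_{ll}^q)^{-1}\le e^{CJ},\qquad\lambda_{p+1}(\widehat\Gamma)\le(e^{CJ}/p)^{s_1-1}.$$
Take $p=\lfloor j/(8P)\rfloor=j^{1-o(1)}$. Then
$$\lambda_{2p+1}(U\widehat\Gamma)\le\lambda_{p+1}(U)\,\lambda_{p+1}(\widehat\Gamma)\le j^{1-s_1+o(1)}.$$

\emph{Step 3: the convex hull.}
Collect the all-ones vector and, for every cell, the first $2p$ left singular vectors of $U\widehat\Gamma$. Let $Q$ be the projection onto the orthogonal complement of all these vectors. Its rank is at least $j-1-2pP\ge j/2$, and $\|QU\widehat\Gamma\|\le j^{1-s_1+o(1)}$ for every cell.

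Let $D$ consist of the all-ones vector and the vectors $(\sigma(h(x_i)))_{i\le j}$ for $h\in\cH$. Summing over the cells and adding the remainders gives
$$\W(QD)\le P\cdot j^{1-s_1+o(1)}\cdot10\sqrt J+C_1j^{1-s}\le j^{1-s_1+o(1)}.$$
By Lemma~\ref{lem_cube}(b), any cube $[-\epsilon,\epsilon]^j$ inside $\aconv(D)$ has $\epsilon\le j^{-s_1+o(1)}$. Since $s_1>s'$, the lemma follows.

\section{Auxiliary Lemmas}\label{app_aux}

Gaussian width is subadditive over unions and sums, and it is unchanged by $\aconv$. The next lemma lists standard consequences of Gaussian comparison, Sudakov's inequality and the Gaussian maximal inequality \cite{lt,blm}.

\begin{lemma}[Gaussian width]\label{lem_width}
(a) For a linear map $B$, $\W(BT)\le\|B\|\W(T)$. If $\Psi$ is $\kappa$-Lipschitz on $T$ and $v_0\in T$, then $\W(\Psi(T))\le\|\Psi(v_0)\|+2\kappa\W(T)$.

(b) The set $T$ is covered by at most $\exp(C\W(T)^2/\epsilon^2)$ balls of radius $\epsilon$.

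(c) If $T$ is finite, then $\W(T)\le\sqrt{2\log(2|T|)}\max_{v\in T}\|v\|$.
\end{lemma}

\begin{lemma}[Cubes in convex sets]\label{lem_cube}
(a) Let $H\subset\R^j$ be convex. Suppose that for each $\zeta\in\{\pm1\}^j$, some $h\in H$ has $\zeta_ih_i\ge\epsilon$ for all $i$. Then the closure of $H$ contains $[-\epsilon,\epsilon]^j$.

(b) If $[-\epsilon,\epsilon]^j\subset\aconv(D)$ and $Q$ is an orthogonal projection of rank at least $j/2$, then $\epsilon\le3\W(QD)/j$.
\end{lemma}

\begin{proof}
In (a), the support function of $H$ is at least $\epsilon\|\cdot\|_1$, which is the support function of the cube. For (b), note that $0\le Q_{ii}\le1$. So
$$\W(QD)\ge\epsilon\,\E\|Q\xi\|_1=\epsilon\sqrt{2/\pi}\sum_i\sqrt{Q_{ii}}\ge\epsilon\sqrt{2/\pi}\,\tr Q\ge\epsilon j/3 .$$
\end{proof}

\begin{lemma}[Extracting a Taylor coefficient]\label{lem_coef}
There are finitely supported signed measures $\nu$ as follows.

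(a) For $\ell\ge1$, one on $[-1/2,1/2]$ with total variation at most $2\ell$ and $\int t^id\nu=\mathbf 1\{i=1\}$ for $0\le i\le\ell$.

(b) For $K\ge1$, one on $[-1,1]$ with total variation at most $9^K$ and $\int t^id\nu=\mathbf 1\{i=K\}$ for $0\le i\le2K$.
\end{lemma}

\begin{proof}
A polynomial of degree at most $\ell$ that is bounded by $1$ on $[-1/2,1/2]$ has derivative at most $2\ell$ at zero, by Bernstein's inequality. A polynomial of degree at most $2K$ that is bounded by $1$ on $[-1,1]$ is bounded by $(1+\sqrt2)^{2K}\le9^K$ on the complex unit disc, by Bernstein's growth bound. The same bound then holds for its coefficients. The Hahn--Banach and Carath\'eodory theorems represent these two coefficient functionals by the required measures.
\end{proof}

\begin{lemma}[Tensor products of random signs]\label{lem_chaos}
Let $m\ge2$, and let $\omega_1,\ldots,\omega_k$ be independent and uniform on $\{\pm1\}^m$. Let $B:(\R^m)^{\otimes k}\to\R^j$ be linear and let $p\ge1$. With probability at least $1-2^ke^{-p}$,
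$$\|B(\omega_1\otimes\cdots\otimes\omega_k)\|\le C_k\|B\|(\log m)^{k/2}\max_{0\le l\le k}p^{(k-l)/2}\min\{j,m^l\}^{1/2}.$$
\end{lemma}

\begin{proof}
We first recall a bound for $d_1\times d_2$ matrices $Z_1,\ldots,Z_m$ and independent signs $\epsilon_i$. Let $\alpha$ be the norm of the horizontal concatenation of the $Z_i$, and $\beta$ the norm of their vertical concatenation. By \cite[Theorem 4.1.1]{tropp},
$$\E\Bigl\|\sum_i\epsilon_iZ_i\Bigr\|\le\sqrt{2\log(d_1+d_2)}\max\{\alpha,\beta\}.$$
The norm is a convex, $\alpha$-Lipschitz function of the signs. By \cite[Theorem 6.10]{blm}, it exceeds its mean by more than $\sqrt{8p}\,\alpha$ with probability at most $e^{-p}$.

Replacing $\R^j$ by the range of $B$, we may assume $j\le m^k$. View $B$ as a tensor with modes $0,1,\ldots,k$, where mode $0$ is the output. Let $B_l$ be its contraction with $\omega_1,\ldots,\omega_l$. For $R\subset\{l+1,\ldots,k\}$, arrange $B_l$ as a matrix whose columns are indexed by the modes in $R$ and whose rows are indexed by the other modes. Let $\|B_l\|_R$ be the operator norm of this matrix.

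Conditionally on $\omega_1,\ldots,\omega_{l-1}$, the matrix bound gives
$$\|B_l\|_R\le C_k\sqrt{\log m}\,\bigl(\sqrt p\,\|B_{l-1}\|_{R\cup\{l\}}+\|B_{l-1}\|_R\bigr)$$
with probability at least $1-e^{-p}$. There are fewer than $2^k$ pairs $(l,R)$ with $l\ge1$. When all these inequalities hold, iteration gives
$$\|B_k\|_\emptyset\le C_k(\log m)^{k/2}\sum_{R\subset\{1,\ldots,k\}}p^{|R|/2}\|B_0\|_R .$$
Finally, $\|B_0\|_R$ is the largest Frobenius norm of a map $z'\mapsto B(z\otimes z')$, where $z$ is a unit tensor on the modes in $R$. This map has operator norm at most $\|B\|$ and rank at most $\min\{j,m^{k-|R|}\}$. The lemma follows.
\end{proof}

Let $\cL=\{x\mapsto w^\top x:\|w\|_1\le1\}$. Then $\cL\subset\F_1(1)\subset\cL+[-1,1]$, and the constants add only $O(\log(1/\epsilon))$ to the entropy. So Lemma~\ref{lem_risk} gives, for $s>1/2$,
\begin{equation}\label{eq_lin}
b_j(\cL)=j^{-s+o(1)}\quad\Longrightarrow\quad\M_n(\F_1(1))=n^{-2s/(2s+1)+o(1)}.
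\end{equation}
On $j$ given points, the value vectors of $\cL$ form the symmetric convex hull of the columns of the design matrix, up to closure.

\begin{lemma}[Two linear models]\label{lem_ex}
Let $a>0$. Then $b_j(\cL)=j^{-1/2-a+o(1)}$ on $\mathcal B_a$, and $b_j(\cL)=j^{-1-a+o(1)}$ on $\mathcal E_a$.
\end{lemma}

\begin{proof}
Let $X_i\in\R^j$ be the $i$th column of a design matrix. On $\mathcal B_a$ we have $\|X_i\|\le\sqrt j\,c_i$, and we let $Q$ remove the span of the columns with $i\le j/2$. On $\mathcal E_a$ we have $\sum_ii^{2a}\|X_i\|^2\le j$. There we let $Q$ remove the columns with $i\le j/4$, and also the at most $j/4$ columns with $\|X_i\|>2i^{-a}$.

Apply Lemma~\ref{lem_width}(c) to dyadic blocks of the remaining indices and sum. The widths of the projected columns are at most $j^{1/2-a+o(1)}$ and $j^{-a+o(1)}$, respectively. Lemma~\ref{lem_cube}(b) gives the upper bounds.

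For the lower bound on $\mathcal E_a$, use the first $j$ coordinate vectors, scaled by $j^{-a}$, and the weights $\zeta/j$. For $\mathcal B_a$, let $H$ be a Hadamard matrix of order $N$. For $\zeta\in[-1,1]^N$, the vector $w=N^{-3/2}H^\top\zeta$ satisfies
\begin{equation}\label{eq_had}
\|w\|_1\le1,\qquad Hw=N^{-1/2}\zeta .
\end{equation}
The sequence $c_i$ is nonincreasing, so the rows of $c_NH$, extended by zeros, lie in $\mathcal B_a$. Take $N$ to be a power of two in $[j,2j)$.
\end{proof}

\section{Proof of Proposition~\ref{prop_lower}}\label{app_lower}

Fix an integer $\ell\ge1/\eta$ and take $\nu$ from Lemma~\ref{lem_coef}(a). For $h\in\F_l(V)$ and $0<\tau\le1$, the function
$$\frac V{2\ell}\int\sigma(t\tau h)\,d\nu(t)$$
belongs to $\F_{l+1}(V)$. By Taylor's theorem, it equals $\frac V{2\ell}\sigma'(0)\tau h+O(\tau^{\ell+1})$, uniformly in $h$ and $x$.

Let $\epsilon=b_j(\F_l(V))/2$, which we may assume is positive. Choose $j$ points on which $\F_l(V)$ realizes $\{\pm\epsilon\}^j$, and take $\tau=c\epsilon^{1/\ell}$ with $c$ small. On these points, the remainder is at most half of the main term. Lemma~\ref{lem_cube}(a) gives $b_j(\F_{l+1}(V))\ge c\epsilon^{1+1/\ell}$. Since $\epsilon$ is bounded, this implies (\ref{eq_rich}).

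Now let $\lin>\gamma_g$. Theorem~\ref{thm_main} gives $\gamma(\F_L(V))\ge\lin$. Conversely, take $1/2<\gamma<\gamma(\F_L(V))$ and $s=\gamma/(2-2\gamma)$. Lemma~\ref{lem_risk}(a) and (\ref{eq_rich}) give $b_j(\F_1(1))=O(j^{-s'})$ for every $s'<s$. Parts (b) and (c) of that lemma then give $\lin\ge\gamma$.

\section{Proof of Theorem~\ref{thm_sharp}}\label{app_sharp}

Let $s=\gamma/(2-2\gamma)$ and $a=s-1/2>0$. It suffices to construct $\X$ such that
\begin{equation}\label{eq_goal}
b_j(\cL)=j^{-s+o(1)},\qquad b_j(\F_2(1))\ge j^{-1/2-o(1)}.
\end{equation}
Indeed, the linear rate then follows from (\ref{eq_lin}). By (\ref{eq_rich}), the second bound extends to $\F_L(V)$ for all $L\ge2$ and $V\ge1$. Lemma~\ref{lem_risk}(a), with $j=\lceil\sqrt n\rceil$, gives $\M_n(\F_L(V))\ge n^{-1/2-o(1)}$.

The matching upper bound is the usual one. Since $s>1/2$, Lemma~\ref{lem_risk}(b) and Dudley's entropy integral show that the value vectors of $\F_1(V)$ on any $n$ points have width $O(\sqrt n)$. By Lemma~\ref{lem_width}(a), the same holds for $\F_L(V)$. Comparing the empirical risks of $\hat f_n$ and $f_*$ then gives $\E\|\hat f_n-f_*\|_n^2=O(n^{-1/2})$. The empirical entropies are $O(\epsilon^{-2})$ by Lemma~\ref{lem_width}(b), so (\ref{eq_gkkw}) gives $\M_n(\F_L(V))=O(n^{-1/2})$.

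\subsection{A finite construction for the logistic function}

\begin{lemma}\label{lem_block}
Let $\sigma$ be logistic and let $0<\eta<1$. For every sufficiently large $N$, there is a set of $N$ points in a finite-dimensional cube $[-1,1]^d$ on which
$$b_j(\cL)\le j^{-1+\eta}\quad\text{for all }j,\qquad b_N(\F_2(1))\ge N^{-1/2-\eta}.$$
\end{lemma}

\begin{proof}
Fix the integers $\alpha=\lceil1/\eta\rceil$ and $k=\lceil8(\alpha+1)/\eta\rceil$. Constants may depend on them. For a large odd integer $q$, put
$$K=q^\alpha,\qquad m=qK,\qquad N=q^{kK},\qquad d=N^4 .$$
We prove the lemma for these values of $N$, with $\eta/2$ in the second inequality. The ratio of the logarithms of consecutive such values tends to one. The general case therefore follows by discarding points.

Split $\{1,\ldots,m\}$ into $K$ groups of size $q$. Let $\mathcal S$ be the set of tuples $S=(S_1,\ldots,S_k)$ in which each $S_l$ contains exactly one element of every group. Then $|\mathcal S|=N$. For $\omega=(\omega_1,\ldots,\omega_k)$ with $\omega_l\in\{\pm1\}^m$, define
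$$
X_S(\omega)=\frac1m\prod_{l=1}^k\Bigl(\frac1K\sum_{i\in S_l}\omega_{l,i}\Bigr),\qquad
\chi_S(\omega)=\prod_{l=1}^k\prod_{i\in S_l}\omega_{l,i}.
$$
Draw $\omega^1,\ldots,\omega^d$ independently and uniformly. The $N$ input points are $x_S=(X_S(\omega^t))_{t\le d}$. We show that each inequality holds with probability tending to one as $q\to\infty$.

\emph{Step 1: the linear class is small.}
Fix $I\subset\mathcal S$ with $|I|=j$. Let $U$ be the matrix whose rows are the unit vectors $K^{-k/2}\mathbf 1_{S_1}\otimes\cdots\otimes\mathbf 1_{S_k}$, for $S\in I$. The $t$th column of the design matrix, restricted to $I$, is
$$Z_t=m^{-1}K^{-k/2}\,U(\omega^t_1\otimes\cdots\otimes\omega^t_k).$$
At most $j/4$ singular values of $U$ exceed $2$. Let $Q_0$ remove the corresponding left singular vectors, so that $\|Q_0U\|\le2$. This projection is not random.

Apply Lemma~\ref{lem_chaos} to $Q_0U$ with $p=3\log d+k\le CK\log q$. Since $K=m^{\alpha/(\alpha+1)}$, we have $\min\{j,m^l\}\le j^{1/(\alpha+1)}K^l$. So for each $t$, with probability at least $1-d^{-3}$,
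\begin{equation}\label{eq_col}
\|Q_0Z_t\|\le Cm^{-1}(\log q)^kj^\eta .
\end{equation}
The columns are independent. With $j_0=\lfloor j/4\rfloor+1$, the probability that at least $j_0$ of them violate (\ref{eq_col}) is at most $d^{j_0}d^{-3j_0}\le N^{-2j}$. There are at most $N^j$ sets $I$ of size $j$. Hence, with probability at least $1-1/(N-1)$, every $I$ has at most $|I|/4$ violating columns.

On this event, let $Q$ project onto the part of the range of $Q_0$ that is orthogonal to the violating columns. Its rank is at least $j/2$. By Lemma~\ref{lem_width}(c) and Lemma~\ref{lem_cube}(b),
$$b_j(\cL)\le C\sqrt{\log(2d)}\;m^{-1}(\log q)^k\,j^{-1+\eta}.$$
Since $\log d\le Cm$, this is at most $j^{-1+\eta}$ for large $q$. For $j>N$, we have $b_j(\cL)=0$.

\emph{Step 2: one hidden layer is large.}
The partial fraction expansion
$$\sigma(z)=\frac12+\sum_{i\ge0}\frac{2z}{z^2+(2i+1)^2\pi^2}$$
shows that the Taylor coefficients $\sigma_i$ of $\sigma$ at zero satisfy $|\sigma_i|\le1$. It also shows that $|\sigma_K|\ge\pi^{-K-1}$, since $K$ is odd. Take $\nu$ from Lemma~\ref{lem_coef}(b), and set $\psi(z)=9^{-K}\int\sigma(\tau z)\,d\nu(\tau)$. Then $|\psi|\le1$, and $\psi$ applied to any one input coordinate belongs to $\F_2(1)$. Moreover,
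\begin{equation}\label{eq_psi}
|\psi(z)-9^{-K}\sigma_Kz^K|\le m^{-2K}\quad\text{for }|z|\le1/m .
\end{equation}

If $S'\ne S$, then $\chi_{S'}$ contains a sign on which $X_S$ does not depend. So $\E[\psi(X_S)\chi_{S'}]=0$. By symmetry, $\beta=\E[\psi(X_S)\chi_S]$ does not depend on $S$. In the expansion of $(\sum_{i\in S_l}\omega_{l,i})^K$, the product of all $K$ signs has coefficient $K!$. Therefore
$$\E[X_S^K\chi_S]=m^{-K}(K!/K^K)^k\ge m^{-K}e^{-kK}.$$
Together with (\ref{eq_psi}), this gives, for large $q$,
$$|\beta|\ge\pi^{-1}(9\pi e^km)^{-K}-m^{-2K}\ge m^{-2K}=N^{-2(\alpha+1)/k}\ge N^{-\eta/4}.$$

Consider the averages of $\psi(X_S)\chi_{S'}$ and of $\chi_S\chi_{S'}$ over $\omega^1,\ldots,\omega^d$. By Hoeffding's inequality, all of them are within $|\beta|/(2N)$ of their expectations, with probability at least $1-4N^2e^{-N/8}$. Assume this event. For $\zeta\in\{\pm1\}^{\mathcal S}$, put
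$$w_t=\frac1{d\sqrt{2N}}\sum_{S'}\zeta_{S'}\chi_{S'}(\omega^t),\qquad f_\zeta(x)=\sum_{t\le d}w_t\,\psi(x^{(t)}),$$
where $x^{(t)}$ is the $t$th coordinate of $x$. By the Cauchy--Schwarz inequality,
$$\|w\|_1^2\le\frac1{2Nd}\sum_t\Bigl(\sum_{S'}\zeta_{S'}\chi_{S'}(\omega^t)\Bigr)^2\le1 ,$$
so $f_\zeta\in\F_2(1)$. Also, $|\sqrt{2N}f_\zeta(x_S)-\beta\zeta_S|\le|\beta|/2$ for every $S$. Lemma~\ref{lem_cube}(a) now gives
$$b_N(\F_2(1))\ge\frac{|\beta|}{2\sqrt{2N}}\ge N^{-1/2-\eta/2}.$$
\end{proof}

\subsection{Proof of part (a)}

Choose $\eta_N\to0$ slowly enough that Lemma~\ref{lem_block} applies to $(N,\eta_N)$ for all large $N$. Place the resulting finite sets, which we call blocks, on disjoint sets of coordinates, with zeros elsewhere. Let $\X_0$ be their union. On $\X_0$ we have $b_N(\F_2(1))\ge N^{-1/2-o(1)}$.

We claim that $b_j(\cL)\le j^{-1+o(1)}$ on $\X_0$. Fix $\eta\in(0,1)$, and suppose that $\cL$ realizes $[-\epsilon,\epsilon]^j$ on $j$ points, with $\epsilon>0$. All but at most $C_\eta$ of these points lie in blocks with $\eta_N\le\eta$. Let $j_N$ be the number of them in such a block.

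By Lemma~\ref{lem_block}, some vector in $[-\epsilon,\epsilon]^{j_N}$ can be interpolated only by weights of $\ell_1$ norm at least $\epsilon j_N^{1-\eta}/2$ on the coordinates of that block. These norms add over the blocks. Hence
$$1\ge\frac\epsilon2\sum_Nj_N^{1-\eta}\ge\frac\epsilon2\,(j-C_\eta)^{1-\eta}$$
for $j>C_\eta$, which proves the claim.

Take $\X=\X_0\cup\mathcal B_a$. Among any $j$ points, at least half lie in one of these two sets. Since $s=a+1/2\le1$, the claim and Lemma~\ref{lem_ex} give (\ref{eq_goal}).

\subsection{Proof of part (b)}

Since $g>1$, there is a function $\phi:\R\to[0,1]$ of Gevrey order $g$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Define
$$
\sigma(z)=\frac{\int_{-\infty}^z\phi(u/2)\,du}{\int_{-\infty}^\infty\phi(u/2)\,du}+c\,\phi(z)\sum_{t\ge1}e^{-t^{1/g}}\cos(2\pi tz).
$$
The series has Gevrey order $g$, because $\sum_tt^ke^{-t^{1/g}}\le C^{k+1}(k!)^g$. The first term is affine with positive slope on $[-2,2]$. So for small $c>0$, the function $\sigma$ has all the stated properties. For every integer $t\ge1$ and all $|z|\le1/2$,
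\begin{equation}\label{eq_cos}
\int_{-1/2}^{1/2}\sigma(z+u)\cos(2\pi tu)\,du=\frac c2\,e^{-t^{1/g}}\cos(2\pi tz).
\end{equation}

Take $\X=\mathcal B_a$. Lemma~\ref{lem_ex} gives the first part of (\ref{eq_goal}). The condition $\gamma\le1-1/(2g)$ means that $a\le g-1$. So, for $t=\lceil m/c_m\rceil$, we have $t=O(m^g/\log m)$ and $t^{1/g}=o(m)$.

For $S,R\subset\{1,\ldots,m\}$, take the input $x_S=(m/t)\mathbf 1_S\in\mathcal B_a$ and the weights $w_R=\mathbf 1_R/(2m)$. Then $\|w_R\|_1\le1/2$ and
$$\cos(2\pi t\,w_R^\top x_S)=(-1)^{|R\cap S|}.$$
These signs form a Hadamard matrix of order $2^m$. By (\ref{eq_cos}), the closed set of value vectors of $\F_2(1)$ on the points $x_S$ contains each column of this matrix, multiplied by $\frac c2e^{-t^{1/g}}$. By (\ref{eq_had}),
$$b_{2^m}(\F_2(1))\ge2^{-m/2-o(m)}.$$
Since $b_j$ is nonincreasing, the second part of (\ref{eq_goal}) follows.

\begin{thebibliography}{99}

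\bibitem{bartlett} P.~L. Bartlett, ``The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.

\bibitem{neyshabur} B.~Neyshabur, R.~Tomioka, and N.~Srebro, ``Norm-based capacity control in neural networks,'' in \emph{Proc. COLT}, 2015.

\bibitem{golowich} N.~Golowich, A.~Rakhlin, and O.~Shamir, ``Size-independent sample complexity of neural networks,'' in \emph{Proc. COLT}, 2018.

\bibitem{barronklusowski} A.~R. Barron and J.~M. Klusowski, ``Complexity, statistical risk, and metric entropy of deep nets using total path variation,'' arXiv:1902.00800, 2019.

\bibitem{nakhleh} J.~Nakhleh and R.~D. Nowak, ``Deep neural variation spaces: A unifying perspective on depth and complexity,'' arXiv:2607.05546, 2026.

\bibitem{klusowski} J.~M. Klusowski and A.~R. Barron, ``Minimax lower bounds for ridge combinations including neural nets,'' in \emph{Proc. IEEE ISIT}, 2017.

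\bibitem{liding} G.~Li and J.~Ding, ``The rate of convergence of variation-constrained deep neural networks,'' arXiv:2106.12068, 2021.

\bibitem{ckp} B.~Carl, I.~Kyrezi, and A.~Pajor, ``Metric entropy of convex hulls in Banach spaces,'' \emph{J. London Math. Soc.}, vol.~60, 1999.

\bibitem{cohendevore} A.~Cohen and R.~DeVore, ``Kolmogorov widths under holomorphic mappings,'' \emph{IMA J. Numer. Anal.}, vol.~36, 2016.

\bibitem{lizhang} Y.~Li and G.~Zhang, ``Nearly optimal Kolmogorov widths under holomorphic mappings,'' arXiv:2608.05581, 2026.

\bibitem{carando} D.~Carando, C.~D'Andrea, L.~A. Torres, and P.~Turco, ``Entropy numbers and box dimension of polynomials and holomorphic functions,'' arXiv:2401.12059, 2024.

\bibitem{lewis} D.~R. Lewis, ``Ellipsoids defined by Banach ideal norms,'' \emph{Mathematika}, vol.~26, 1979.

\bibitem{pisier} G.~Pisier, \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge Univ. Press, 1989.

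\bibitem{dntt} D.~Dadush, A.~Nikolov, K.~Talwar, and N.~Tomczak-Jaegermann, ``Balancing vectors in any norm,'' in \emph{Proc. IEEE FOCS}, 2018.

\bibitem{ms} S.~Mendelson and G.~Schechtman, ``The shattering dimension of sets of linear functionals,'' \emph{Ann. Probab.}, vol.~32, 2004.

\bibitem{latala} R.~Lata{\l}a, ``Estimates of moments and tails of Gaussian chaoses,'' \emph{Ann. Probab.}, vol.~34, 2006.

\bibitem{hp} U.~Haagerup and G.~Pisier, ``Bounded linear operators between $C^*$-algebras,'' \emph{Duke Math. J.}, vol.~71, 1993.

\bibitem{tsybakov} A.~B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{mv} S.~Mendelson and R.~Vershynin, ``Entropy and the combinatorial dimension,'' \emph{Invent. Math.}, vol.~152, 2003.

\bibitem{vdg} S.~van~de Geer, \emph{Empirical Processes in M-Estimation}. Cambridge Univ. Press, 2000.

\bibitem{gkkw} L.~Gy\"orfi, M.~Kohler, A.~Krzy\.zak, and H.~Walk, \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer, 2002.

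\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{blm} S.~Boucheron, G.~Lugosi, and P.~Massart, \emph{Concentration Inequalities}. Oxford Univ. Press, 2013.

\bibitem{tropp} J.~A. Tropp, ``An introduction to matrix concentration inequalities,'' \emph{Found. Trends Mach. Learn.}, vol.~8, 2015.

\end{thebibliography}

\end{document}
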